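\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exponential Rates of Shallow and Deep ReLU Networks\\ for Monomial Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ReLU network of fixed depth needs exponential width to approximate the product $x\mapsto\prod_{i=1}^dx_i$ on $[-k,k]^d$ when $k>1$. We determine the exponential rate for every number $L\ge2$ of hidden layers: at fixed accuracy, the minimum width is $k^{d/(2L)+o(d)}$. Counting linear regions therefore gives the correct rate at all these depths. We also prove that it gives the wrong rate for one hidden layer. For $k\ge\sqrt2$, the number of neurons then lies between $(8k^2)^{d/4}$ and $(4ek^2)^{d/4}$, up to subexponential factors. The lower bounds allow arbitrary real weights.
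\end{abstract}

\section{Introduction}

Networks with one hidden layer can approximate every continuous function on a compact set \cite{pinkus}, but they may need far more neurons than deeper networks do. A standard example for measuring this difference is the product
\[
p_d(x)=\prod_{i=1}^dx_i .
\]
A tree of pairwise multiplications approximates $p_d$ efficiently if the depth may grow with $d$. For a fixed number $L$ of hidden ReLU layers, Shapira \cite{shapira} proved that approximation on $[-k,k]^d$, $k>1$, requires width $\exp(\Omega(d/L))$. The proof counts linear pieces along the diagonal and yields the factor $((k+1)/2)^{d/(2L)}$. Moving its test interval closer to the corner improves this to $k^{d/(2L)}$.

This argument inspects a single line in a $d$-dimensional cube. To match it, a network would have to multiply its number of useful linear pieces by its full width in every layer, with no layer to spare for combining the coordinates. We therefore ask:
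\begin{quote}
\emph{At what exponential rate does the width needed for $p_d$ grow, and at which depths does region counting find that rate?}
\end{quote}
We show that region counting is sharp exactly when there are at least two hidden layers.

\begin{theorem}\label{informal}
Fix $k>1$, $\varepsilon\in(0,1]$ and $L$. Let $n$ be the least width of a ReLU network with $L$ hidden layers that $\varepsilon$-approximates $p_d$ on $[-k,k]^d$. As $d\to\infty$:
\begin{enumerate}
\item if $L\ge2$, then $n=k^{d/(2L)+o(d)}$;
\item if $L=1$ and $k\ge\sqrt2$, then $8^{d/4}k^{d/2}e^{-o(d)}\le n\le d^{O(1)}(4e)^{d/4}k^{d/2}$.
\end{enumerate}
\end{theorem}

The two parts require different ideas.
\begin{itemize}
\item In Section \ref{shallow}, we improve the region counting bound for one hidden layer by the factor $8^{d/4}\approx1.68^d$. The proof combines the cost of using many directions with the cost of using many neurons in each direction. A construction shows that at most a further factor $1.08^d$ can be gained. We do not close this last gap.
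\item In Section \ref{deep}, we construct networks that attain the region counting rate for every $L\ge2$. Their last layer combines the coordinates and, at the same time, corrects the error left by the earlier layers.
\end{itemize}

\section{Preliminaries}

\subsection{Feedforward Networks}
Let $\sigma(t)=t_+=\max\{t,0\}$. A network with $L$ hidden layers is a function
\[
A_L\circ\sigma\circ A_{L-1}\circ\cdots\circ\sigma\circ A_0,
\]
where the $A_i$ are arbitrary real affine maps and $\sigma$ acts coordinatewise. Its \emph{width} is the size of its largest hidden layer. It is \emph{shallow} if $L=1$. A continuous piecewise linear function of one variable with $m$ pieces is a shallow network of width at most $m+1$. In particular, two neurons can carry a value through a layer.

\subsection{Approximation Complexity}
For $d\ge2$ and $0<\delta<1$, let $N_L(d,\delta)$ be the least width of a network $f$ with $L$ hidden layers such that $|f-p_d|<\delta$ on $[-1,1]^d$. By homogeneity, accuracy $\varepsilon$ on $[-k,k]^d$ corresponds to
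\[
\delta=\varepsilon k^{-d}.
\]
We state the formal results in terms of $\delta$. Theorem \ref{informal} follows from Theorems \ref{one} and \ref{many} by this substitution.

We use three classical facts of approximation theory \cite{devore}.
\begin{itemize}
\item \emph{Markov's inequality.} A polynomial $G$ of degree at most $T$ satisfies $\|G'\|_\infty\le T^2\|G\|_\infty/r$ on an interval of length $2r$.
\item \emph{Bernstein's theorem.} Suppose a function is holomorphic and bounded by $M$ in the ellipse with foci $\pm1$ and semiaxis sum $a>1$. Then on $[-1,1]$ it is within $2Ma^{-T}/(a-1)$ of a polynomial of degree at most $T$.
\item \emph{Jackson's theorem.} A periodic $C^j$ function $F$ is within $C_j\|F^{(j)}\|_\infty\Omega^{-j}$ of a trigonometric polynomial with the same period and frequencies at most $\Omega$.
\end{itemize}

\section{Related Work}

\textbf{Lower bounds from linear regions.}
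Telgarsky's count of linear pieces \cite{telgarsky} leads to width bounds of order $\delta^{-1/(2L)}$ for smooth nonlinear functions \cite{yarotsky,safranshamir}. Shapira \cite{shapira} used it to obtain an exponential bound for $p_d$. Gonon, Graeber and Jentzen \cite{gonon} prove exponential bounds on all cubes $[a,b]^d$ with $\max\{|a|,|b|\}>1$, together with polynomial upper bounds at growing depth. We know of no published upper bound that matches the exponential rate at a fixed depth.

\textbf{Constructions for the product.}
Yarotsky \cite{yarotsky} approximates the square by repeatedly correcting an interpolation error with sawtooth functions, and Lu, Shen, Yang and Zhang \cite{lu} give wide versions of this construction. Lemma \ref{refine} adapts their idea to sinusoids. Composing such multipliers makes the depth grow with $d$. Blanchard and Bennouna \cite{blanchard} instead write the product as an exponential of a sum of logarithms, and obtain two hidden layers with $O(d^{3/2}\delta^{-1/2}\ln\delta^{-1})$ neurons on $[0,1]^d$. We also pass through sums of univariate functions. At the same depth we reduce the exponent $1/2$ to any number above $1/4$, while keeping polynomial dependence on $d$.

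\textbf{Rank methods.}
For smooth activations, $2^d$ neurons are necessary and sufficient for $p_d$ in the limit of vanishing error \cite{lin,rolnick}. The lower bound is a rank argument, related to the partial derivative method of Nisan and Wigderson \cite{nisan}. Mukherjee and Basu \cite{mukherjee} bound ranks of matrices of ReLU network values on Boolean inputs, under weight restrictions. The matrix we use has only $2^d$ rows, so its rank alone cannot give our bound, which exceeds $2^d$ for $k>\sqrt2$.

\textbf{Depth separation and large weights.}
We borrow from Eldan and Shamir \cite{eldan} the observation that the spectrum of a shallow network lies on a union of lines. Separations on the unit ball such as \cite{srv} assume bounds on the weights, and Safran \cite{safran} allows arbitrary weights on a domain of exponential radius. Vardi and Shamir \cite{vardi} reduce weights at the cost of extra layers. We cannot add layers, so we prove the normalization we need directly.

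\section{The Inefficiency of Shallow Networks Beyond Region Counting}\label{shallow}

We first record what region counting gives.

\begin{lemma}[{\cite[Lemma 2.1]{telgarsky}}]\label{pieces}
A univariate ReLU network with $L$ hidden layers and width $n$ has at most $(2n)^L$ linear pieces.
\end{lemma}

The next statement is Shapira's argument with a different test interval.

\begin{proposition}\label{count}
For every $L\ge1$, we have $N_L(d,\delta)\ge\frac12(16e\delta)^{-1/(2L)}$.
\end{proposition}
\begin{proof}
Restrict a network of width $n$ to the diagonal, where the target is $t^d$. By Lemma \ref{pieces}, it is affine on a subinterval of $[1-1/d,1]$ of length $l\ge d^{-1}(2n)^{-L}$. There $(t^d)''\ge d^2(1-1/d)^{d-1}\ge d^2/e$. The second difference of the error with step $l/2$ gives $4\delta\ge d^2l^2/(4e)$.
\end{proof}

For one hidden layer, the true width is exponentially larger.

\begin{theorem}\label{one}
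There is an absolute constant $C$ with the following property. If $d\ge2$, $0<\delta\le2^{-d/2}$ and $\Lambda=d+\ln(1/\delta)$, then
\[
8^{d/4}\,\delta^{-1/2}\,e^{-C\sqrt{\Lambda\ln\Lambda}}
\;\le\;N_1(d,\delta)\;\le\;
\Lambda^C\,(4e)^{d/4}\,\delta^{-1/2}.
\]
\end{theorem}

Appendix \ref{appone} contains the complete proof.

\textbf{Proof Sketch.}
We split the network into groups of nearly parallel neurons. Let group $\alpha$ have $m_\alpha$ neurons, and let $e_\alpha$ be its distance from a smoothed copy of itself. Different directions cannot cancel at high frequencies, so $\sum e_\alpha^2=O(\delta^2)$. Since the group is piecewise linear, its smoothed copy has curvature at most about $m_\alpha^2e_\alpha$.

We then arrange local averages of a second derivative in a $2^d\times2^d$ matrix. The product gives a diagonal matrix with entries of equal magnitude, while each group gives a matrix of small approximate rank. The groups with many more than $n/2^d$ neurons account for at most half of the rank. The other groups must supply a constant fraction of the nuclear norm, and Cauchy--Schwarz shows that this needs $n^22^{-3d/2}\delta\gtrsim1$.

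For the upper bound, we use the polarization identity with a carefully chosen polynomial. Its $2^d$ terms are interpolated on independently shifted grids, so that their errors largely cancel.

\subsection*{Discussion}
The two bases in Theorem \ref{one} are $8^{1/4}\approx1.682$ and $(4e)^{1/4}\approx1.816$. The theorem also shows that the rate $k^{d/2}$ is wrong for $1<k<\sqrt2$. In that range, fix all but $\lfloor2\log_2(1/\delta)\rfloor$ coordinates at $1$. The theorem applies to the remaining coordinates and gives width at least $k^{2d-o(d)}$.

\section{Optimal Approximation Using Two or More Hidden Layers}\label{deep}

Theorem \ref{one} suggests a second question:
\begin{quote}
\emph{Does the dimension impose an extra exponential factor at every fixed depth?}
\end{quote}
It does not. One more hidden layer removes the factor.

\begin{theorem}\label{many}
For every $L\ge2$ and $\eta>0$ there is $C=C(L,\eta)$ such that, for all $d\ge2$ and $0<\delta<1$,
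\[
\tfrac12(16e\delta)^{-\frac1{2L}}\;\le\;N_L(d,\delta)\;\le\;C\,d^{\,C}\,\delta^{-\frac1{2L}-\eta}.
\]
Consequently, $\lim_{d\to\infty}N_L(d,\varepsilon k^{-d})^{1/d}=k^{1/(2L)}$ for all $k>1$ and $\varepsilon>0$.
\end{theorem}

The lower bound is Proposition \ref{count}. The upper bound is proved in Appendix \ref{appmany}.

\textbf{Proof Sketch.}
We aim for width about $1/h$ and error about $h^{2L}$. First we approximate $p_d$ by a short linear combination of functions $\cos S$, where $S(x)=\sum_i\varphi(x_i)$. Replacing the cosine by a spline of large odd degree $K$ leaves us with the functions
\[
u_+^K=\sigma(u^K),\qquad u=S-s .
\]
The power $u^K$ is a sum of functions of at most $K$ coordinates. For such a function, $L-1$ layers produce an approximation $Y$ with error about $h^{2L-2}$, and this error is a smooth function of the outputs of layer $L-1$.

Computing $\sigma(Y)$ would use the last layer without improving the accuracy. We instead apply to $Y$ a ReLU that is smoothed at a scale slightly above $h^{2L-2}$. The discrepancy from $u_+^K$ is then both small and smooth, and Taylor's formula expresses it through few sinusoids. The last layer interpolates the smoothed ReLU and these sinusoids in parallel, which gains the missing factor $h^2$.

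\section{Conclusion}

\textbf{Deep vs shallow.}
For $L\ge2$, the width needed for the product on $[-k,k]^d$ grows with base exactly $k^{1/(2L)}$. For $L=1$, the base is strictly larger than this formula predicts, for every $k>1$.

\textbf{The curse of dimensionality.}
With two or more hidden layers, the exponential cost is explained by the required relative precision $\varepsilon k^{-d}$. With one hidden layer, the dimension has an exponential cost of its own. For $k>\sqrt2$ we have located the base of this cost between $8^{1/4}$ and $(4e)^{1/4}$, and its exact value remains open.

\appendix

\section{Proof of Theorem \ref{one}}\label{appone}

Identifying two coordinates of $p_{d+2}$ gives the function $P(t,y)=t^2p_d(y)$, which has curvature in the direction $t$. Put $D=d+1$ and $Q=[-1,1]^D$. The lower bound will follow from the next statement.

\begin{proposition}\label{core}
Let $d\ge1$ and $0<\delta<1$, and let $\Lambda\ge d+\ln(1/\delta)$ exceed a suitable absolute constant. Suppose a shallow network $f$ with $1\le n\le e^\Lambda$ neurons satisfies $|f-P|\le\delta$ on $Q$. Then
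\[
1\le e^{O(\sqrt{\Lambda\ln\Lambda})}\,\delta\,\bigl(2^{d/2}+n^22^{-3d/2}\bigr).
\]
\end{proposition}

All implied constants in this appendix are absolute. Set $r=1/(10D)$. A cube $B=c+[-r,r]^D$ is \emph{admissible} if $c\in(1-3r)Q$. Its enlargement $B^+=c+(1+1/D)[-r,r]^D$ lies in $Q'=(1-r)Q$ and has at most $e$ times the volume of $B$. We write $\|\cdot\|_B$ for the $L^2$ norm under the uniform probability measure on $B$.

\subsection{Normalizing the Weights}

\begin{lemma}\label{weights}
There is a function $g=\ell_0+\sum_{j=1}^{2n}a_j|\ell_j|$, with $\ell_j(x)=w_j\cdot x+b_j$, such that:
\begin{enumerate}
\item $|w_j|=1$ and $|b_j|\le\sqrt D$ for $j\ge1$;
\item the $a_j$ and the coefficients of $\ell_0$ have magnitude at most $e^{O(\Lambda)}$;
\item $\|g-P\|_{B^+}\le2\delta$ for every admissible $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For affine $A$, put $\|A\|=\max_Q|A|=|A(0)|+|\nabla A|_1$. If $y$ is uniform on a subcube of $Q$ of half-side $s$, then
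\begin{equation}\label{smallball}
\Pr(|A(y)|\le b)\le\frac{4Db}{s\|A\|}.
\end{equation}
Indeed, either some partial derivative has magnitude at least $\|A\|/(4D)$, or $|A|\ge\|A\|/2$ throughout $Q$.

Since $t_+=(t+|t|)/2$, on $Q$ we can write $f$ as an affine function plus at most $n$ terms $a_j|\ell_j|$, where $|w_j|=1$ and $\ell_j$ vanishes somewhere in $Q$. Let $\tau>0$ be small, with $n\tau\le r/8$. Below, $\Pi$ denotes quantities of size $(nD)^{O(1)}$ that do not depend on $\tau$.

Join $i$ and $j$ when $\min_\pm\|\ell_i\pm\ell_j\|\le\tau$. If no function in a connected component vanishes in $Q'$, its contribution is affine on $Q'$. In each other component $Z$, choose a member $\ell_Z$ that vanishes at some $x_0\in Q'$, and let $w=\nabla\ell_Z$. Change signs so that $\|\ell_j-\ell_Z\|\le n\tau$ for $j\in Z$. We claim that
\begin{equation}\label{cluster}
V_Z:=\sum_{j\in Z}a_j\ell_j=c_Z\ell_Z+W_Z,\qquad |c_Z|\le\Pi/\tau,\quad\|W_Z\|\le\Pi .
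\end{equation}

Take $y$ uniform in the cube of half-side $r/(12D)$ about $x_0$. For $j\in Z$ we have $w_j\cdot w\ge1/2$, and the line $y+\RR w$ meets $\{\ell_j=0\}$ at a point $z_j$ with $|z_j-x_0|_\infty\le r/2$. For $i\notin Z$,
\[
\ell_i(z_j)=(\ell_i-c\ell_j)(y),\qquad c=\frac{w_i\cdot w}{w_j\cdot w}.
\]
Since $\bigl||c|-1\bigr|\le\|\ell_i-c\ell_j\|$ and $i,j$ are not joined, we have $\|\ell_i-c\ell_j\|\ge\tau/(1+2\sqrt D)$. By \eqref{smallball} and a union bound, with probability at least $1/2$ all these pairs satisfy $|\ell_i(z_j)|\ge4\gamma$, where $\gamma=\tau/\Pi\le\tau$.

Fix such a $y$. On the line, take the union of the intervals of radius $\gamma$ about the $z_j$. No $\ell_i$ with $i\notin Z$ vanishes on it. Around each endpoint of a component of this union, $f$ is affine on a ball of radius $\gamma/2$ inside $Q$. Since $|f|\le2$, this affine piece has gradient at most $4/\gamma$. Summing the differences of the two pieces over the components gives $2V_Z$. Hence $c_Z=\nabla V_Z\cdot w$ satisfies $|c_Z|\le\Pi/\tau$. All endpoints lie within $2n\tau+\gamma$ of $y-\ell_Z(y)w$, so $W_Z(y)=V_Z(y-\ell_Z(y)w)$ has magnitude at most $\Pi$. This holds with probability at least $1/2$, and \eqref{smallball} gives $\|W_Z\|\le\Pi$. The claim follows.

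Now replace the contribution of $Z$ by the two terms
\[
(c_Z-M)|\ell_Z|+|M\ell_Z+W_Z|,\qquad M=\|W_Z\|/\tau .
\]
On $Q$, outside the slab $\{|\ell_Z|<n\tau\}$, both the old and the new contribution equal $\operatorname{sign}(\ell_Z)V_Z$. We obtain a function $g$ that equals $f$ on $Q'$ outside at most $n$ slabs. The slabs occupy a fraction at most $\Pi\tau/s$ of any cube of half-side $s$.

The new terms have coefficients at most $\Pi/\tau$. For small $\tau$ we have $|g|\le2$ on half of $Q'$, so by \eqref{smallball} the affine part has such coefficients too. Thus $g$ is $(\Pi/\tau)$-Lipschitz. Every point of $Q'$ is within $\Pi\tau$ of a point of $Q'$ outside the slabs, so $|g|\le\Pi$ on $Q'$. It follows that $\|f-g\|_{B^+}^2\le\Pi\tau$.

Choose $\tau=\delta^2(nD)^{-C}$ with $C$ large. Finally, absorb into $\ell_0$ the terms that are affine on $Q$, normalize the others, and pad with terms having $a_j=0$.
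\end{proof}

\subsection{Separating the Directions}

Put $\rho=e^{-\sqrt{\Lambda\ln\Lambda}}$. We measure the distance between unit vectors by $\min_\pm|w\pm w'|$.

\begin{lemma}\label{split}
There are at most $2n$ nonempty sets $Z_\alpha\subseteq\{1,\dots,2n\}$, numbers $|a_{\alpha j}|\le|a_j|$, and a polynomial $\psi$ of degree at most $T=\rho^{-O(1)}$ such that the functions
\[
g_\alpha=\sum_{j\in Z_\alpha}a_{\alpha j}|\ell_j|,\qquad
G_\alpha=\sum_{j\in Z_\alpha}a_{\alpha j}\psi(\ell_j)
\]
have the following properties.
\begin{enumerate}
\item $\sum_\alpha|Z_\alpha|\le4n$, and the directions in $Z_\alpha$ lie within $O(\Lambda\rho)$ of a unit vector $\bar w_\alpha$.
\item $|\psi''|\le e^{O(\Lambda)}$ on $[-2\sqrt D,2\sqrt D]$.
\item For every admissible $B$,
\[
\sum_\alpha\|g_\alpha-G_\alpha\|_B^2=O(\delta^2),\qquad
\Bigl\|P-\ell_0-\sum_\alpha G_\alpha\Bigr\|_B=O(\delta).
\]
\end{enumerate}
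\end{lemma}
\begin{proof}
Call a quantity \emph{negligible} if it is at most $\exp(-\Lambda^{3/2}+O(\Lambda))$. A sum of $e^{O(\Lambda)}$ negligible quantities is negligible, and is smaller than $\delta$ for large $\Lambda$.

\emph{The groups.} We use the covering procedure of Awerbuch and Peleg \cite{awerbuch}. The ball of an index $i$ consists of the indices whose directions are within $\rho$ of $w_i$. Start with a remaining ball $Y$, and let $Z$ be the union of the remaining balls that meet $Y$. While $|Z|>2|Y|$, replace $Y$ by $Z$ and recompute $Z$. Then output $Z$, discard the balls that meet $Y$, and repeat.

The final sets $Y$ are disjoint, and each is reached after at most $\log_2(2n)$ enlargements. This gives property 1. Moreover, the ball of each $i$ lies in some $Z_{\alpha(i)}$.

\emph{The filters.} Set $\kappa=\rho^{-3}$, $R=\rho^{-8}$ and $q=\lceil4\Lambda\rceil\ge2D$. For $\xi\ne0$, define
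\[
\chi_\alpha(\xi)=\frac{\sum_{i:\alpha(i)=\alpha}e^{\kappa(w_i\cdot\xi)^2/|\xi|^2}}{\sum_ie^{\kappa(w_i\cdot\xi)^2/|\xi|^2}},
\qquad
\mu(\xi)=\bigl(1-e^{-|\xi|^2/R^2}\bigr)^q .
\]
The $\chi_\alpha$ are nonnegative, sum to one, and are constant on lines through the origin. If $j\notin Z_\alpha$ and $\alpha(i)=\alpha$, then $(w_i\cdot w_j)^2\le1-\rho^2/2$. Hence $\chi_\alpha(w_j)\le2ne^{-1/(2\rho)}$ is negligible. Put $a_{\alpha j}=\chi_\alpha(w_j)a_j$.

Let $\TT_\alpha$ be the Fourier multiplier with symbol $\chi_\alpha\mu$, and let $\TT=\sum_\alpha\TT_\alpha$, which has symbol $\mu$. We show that these operators are essentially local. Move one coordinate of $\xi$ by a complex number of modulus at most $|\xi|/(20\kappa)$, reading $|\xi|^2$ as $\xi\cdot\xi$. Each exponent in $\chi_\alpha$ changes by at most $1/2$, so $|\chi_\alpha|\le4$ at the new point. There we also have $|\mu|\le2^q\min\{1,|\xi|/R\}^{2q}$. By Cauchy's estimate, the derivatives of $\chi_\alpha\mu$ of order at most $2q$ in that coordinate are bounded, and
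\[
|\partial_i^{2q}(\chi_\alpha\mu)(\xi)|\le(Cq\kappa)^{2q}\max\{|\xi|,R\}^{-2q}.
\]
The right side is integrable. Thus, away from the origin, the kernel of $\TT_\alpha$ is a function bounded by $R^D(Cq\kappa/(R|z|_\infty))^{2q}$. For large $\Lambda$ we have $2Cq\kappa D/r\le R^{1/2}$, so the kernel is bounded by
\begin{equation}\label{tail}
R^{-2\Lambda}(1+|z|_\infty)^{-2q}\qquad\text{when }|z|_\infty\ge r/D .
\end{equation}
In particular, $\TT_\alpha$ extends by duality to functions of growth $O((1+|x|)^{D+1})$.

Let $F=g-P$, so that $|F(x)|\le e^{O(\Lambda)}(1+|x|_\infty)^{D+1}$ on $\RR^D$. By \eqref{tail}, the part of $F$ outside $B^+$ contributes negligibly to $\TT_\alpha F$ on $B$. To the part inside $B^+$ we apply Plancherel's theorem, using $\sum_\alpha\chi_\alpha^2\le1$ and $0\le\mu\le1$. With Lemma \ref{weights}, this gives
\begin{equation}\label{plancherel}
\sum_\alpha\|\TT_\alpha F\|_B^2=O(\delta^2),\qquad\|\TT F\|_B=O(\delta).
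\end{equation}

\emph{The action on neurons.} If $U$ is a function of $w\cdot x$ with the growth above, then $\TT_\alpha U=\chi_\alpha(w)\TT U$. To see this, take a test function $\phi$. The Fourier transforms of $\TT_\alpha\phi$ and $\chi_\alpha(w)\TT\phi$ agree on $\RR w$. These functions therefore have the same marginal in direction $w$, and the same integral against $U$.

The operator $\TT$ annihilates polynomials of degree below $2q$. Every polynomial is a combination of powers of linear forms of no larger degree, so $\TT_\alpha P=\TT_\alpha\ell_0=0$. Hence
\begin{equation}\label{action}
\TT_\alpha F=\sum_{j=1}^{2n}a_{\alpha j}\bigl(|\ell_j|-\Psi(\ell_j)\bigr),
\qquad
\Psi=\sum_{i=1}^q(-1)^{i-1}\binom qi\,|\cdot|*\gamma_i,
\end{equation}
where $\gamma_i$ is the centered Gaussian density of variance $2i/R^2$.

The function $\Psi$ is entire, and $|\Psi(s)|\le C2^q(1+|s|)$ for $|\operatorname{Im}s|\le1/R$. By Bernstein's theorem, a real polynomial $\psi$ of degree at most $T=\lceil R\Lambda^3\rceil$ approximates it with negligible error on $[-2\sqrt D,2\sqrt D]$. This interval contains every $\ell_j(Q)$, $j\ge1$. Markov's inequality gives property 2.

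Up to negligible errors on $Q$, \eqref{action} now reads $g_\alpha-G_\alpha=\TT_\alpha F$. Summing over $\alpha$ gives $P-\ell_0-\sum_\alpha G_\alpha=\TT F-F$, again up to a negligible error. Property 3 follows from \eqref{plancherel}.
\end{proof}

\subsection{Curvature and Rank}

The next lemma is an $L^2$ form of region counting, as in \cite{safranshamir}.

\begin{lemma}\label{curvature}
On an interval $I$ of length $2r$, let $G$ be a polynomial of degree at most $T$, and let $\phi$ be piecewise linear with at most $m$ breakpoints. Then
\[
\max_I|G''|\le CT^5r^{-2}(m+1)^2\|G-\phi\|_I .
\]
\end{lemma}
\begin{proof}
Let $M=\max_I|G''|$. By Markov's inequality, $|G''|\ge M/2$ on a subinterval of length $r/(2T^2)$. The breakpoints divide it into at most $m+1$ pieces. On a piece of length $l$, every second difference of $G-\phi$ with step $l/3$ has magnitude at least $Ml^2/18$. So the integral of $(G-\phi)^2$ over the piece is at least $cM^2l^5$. By convexity, $\sum l^5\ge(r/(2T^2))^5(m+1)^{-4}$. Divide by $2r$ and take square roots.
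\end{proof}

Let $\lambda=1-4r$, so that $\lambda^d\ge1/2$. For $u,v\in\{\pm1\}^d$, put $X_{uv}=(1/2,\lambda(u+v)/2)$. Let $J=\lceil C_1\sqrt{\Lambda/\ln\Lambda}\rceil$, where $C_1$ is a large constant. Let $z$ be uniform on $[-r,r]^D$, and let $z'$ be a sum of $J$ further independent vectors, each uniform on $[-r/J,r/J]^D$. For a function $F$, define the $2^d\times2^d$ matrix
\[
M(F)_{uv}=2^{-d}\,\EE F(X_{uv}+z+z').
\]
Let $\nu$ be the law of $X_{uv}+z+z'$ for independent uniform $u,v$. It is a mixture of uniform measures on admissible cubes. Jensen's inequality bounds the Frobenius norm: $\|M(F)\|_{\rm F}\le\|F\|_{L^2(\nu)}$.

The product $p_d((u+v)/2)$ vanishes unless $u=v$, and the noise has independent centered coordinates. Hence
\begin{equation}\label{diagonal}
M(\partial_t^2P)\text{ is diagonal, with entries of magnitude }2\lambda^d2^{-d}\ge2^{-d}.
\end{equation}

\begin{lemma}\label{rank}
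There are matrices $M_\alpha$ of rank at most $R_*=\rho^{-O(1)}$ with $\sum_\alpha\|M(\partial_t^2G_\alpha)-M_\alpha\|_{\rm F}\le\delta$.
\end{lemma}
\begin{proof}
By Lemma \ref{split}, $\partial_t^2G_\alpha=\sum_{j\in Z_\alpha}\phi_j$, where $\phi_j$ is a polynomial in $w_j\cdot x$ and $\sum_j\max_Q|\phi_j|\le e^{O(\Lambda)}$. The average $\Phi_j(x)=\EE\phi_j(x+z+z')$ is again a function of $w_j\cdot x$.

Choose a coordinate $i$ with $|w_{ji}|\ge D^{-1/2}$. Each derivative in $x_i$ turns one of the $J$ uniform averages into a difference quotient. Thus $|\partial_i^J\Phi_j|\le(J/r)^J\max_Q|\phi_j|$ on $\lambda Q$. The $J$-th derivative along any vector $s$ is therefore at most
\[
\bigl(|w_j\cdot s|\sqrt D\,J/r\bigr)^J\max_Q|\phi_j| .
\]

Divide the rows $u$ into $O(\sqrt D/\rho)$ classes, on each of which $\bar w_\alpha\cdot(0,u)$ varies by at most $\rho$. Pick a representative $u_0$ of a class. For $u$ in that class, $s=X_{uv}-X_{u_0v}$ satisfies $|w_j\cdot s|=O(\Lambda\sqrt D\rho)$ for all $j\in Z_\alpha$. Expand $\sum_j\Phi_j$ at $X_{u_0v}$ to degree $J-1$. The error is at most $e^{O(\Lambda)}(\Lambda^{O(1)}\rho)^J\le e^{-3\Lambda}$ if $C_1$ is large enough.

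Let $M_\alpha$ consist of these Taylor polynomials, multiplied by $2^{-d}$. On each class, every column is a polynomial in $u$ of degree below $J$. So the rank is $O(\sqrt D/\rho)D^J=\rho^{-O(1)}$. The Frobenius errors sum to at most $2ne^{-3\Lambda}\le\delta$.
\end{proof}

\subsection{The Lower Bound}

\begin{proof}[Proof of Proposition \ref{core}]
Write $E$ for factors of size $\rho^{-O(1)}$. Put $m_\alpha=|Z_\alpha|$ and $e_\alpha=\|g_\alpha-G_\alpha\|_{L^2(\nu)}$. Lemma \ref{split} gives $\sum m_\alpha\le4n$ and $\sum e_\alpha^2=O(\delta^2)$. Apply Lemma \ref{curvature} on each segment in direction $t$ of each admissible cube, then square and average. We obtain
\begin{equation}\label{frobenius}
\|M(\partial_t^2G_\alpha)\|_{\rm F}\le Em_\alpha^2e_\alpha,
\qquad
\Bigl\|M(\partial_t^2P)-\sum_\alpha M_\alpha\Bigr\|_{\rm F}\le E\delta .
\end{equation}
The second bound uses $G=P-\sum G_\alpha$ and $\phi=\ell_0$, followed by Lemma \ref{rank}.

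Call $\alpha$ \emph{heavy} if $m_\alpha>m:=8nR_*2^{-d}$, and \emph{light} otherwise. There are at most $2^{d-1}/R_*$ heavy indices. So the orthogonal projection $V$ onto the common kernel of their matrices $M_\alpha$ has rank at least $2^{d-1}$. By \eqref{diagonal}, the nuclear norm (the sum of the singular values) of $M(\partial_t^2P)V$ is at least $1/2$.

A matrix of rank $a$ has nuclear norm at most $\sqrt a$ times its Frobenius norm. Therefore \eqref{frobenius} and Lemma \ref{rank} give
\[
\tfrac12\le2^{d/2}E\delta+\sqrt{R_*}\Bigl(\delta+E\sum_{\alpha\text{ light}}m_\alpha^2e_\alpha\Bigr).
\]
By Cauchy--Schwarz, the last sum is at most $(4nm^3)^{1/2}\,O(\delta)\le En^22^{-3d/2}\delta$.
\end{proof}

We now take $d,\delta,\Lambda$ as in Theorem \ref{one}, and put $n=N_1(d,\delta)$. If $n>e^\Lambda$, the lower bound holds. If $\Lambda$ is bounded, it follows from Proposition \ref{count}. Otherwise, let $E\ge1$ be the factor $e^{O(\sqrt{\Lambda\ln\Lambda})}$ of Proposition \ref{core}, and set
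\[
d'=d-\lceil2\log_2(2E)\rceil\le d-2 .
\]
If $d'<1$, then $2^d\le8E^2$ and Proposition \ref{count} again suffices. If $d'\ge1$, identify two coordinates and set $d-d'-2$ others equal to $1$. Proposition \ref{core} applies in dimension $d'$, and $E\delta2^{d'/2}\le1/2$. Hence
\[
n^2\ge\frac{2^{3d'/2}}{2E\delta}\ge\frac{2^{3d/2}}{O(E^4)\,\delta},
\]
which is the lower bound of Theorem \ref{one}.

\subsection{The Upper Bound}

For every monic polynomial $G$ of degree $d$, the polarization identity states that
\begin{equation}\label{polarization}
p_d(x)=\frac1{2^dd!}\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\,G(s\cdot x).
\end{equation}
We take $G=G_1G_2$. Here $G_1(t)=\prod_{i=1}^{\lfloor d/2\rfloor}(t+d-4i)$, and $G_2$ is the monic Chebyshev polynomial of degree $\lceil d/2\rceil$ on $[-d-1,d+1]$. On that interval, $G_2$ and its first two derivatives are bounded by $d^{O(1)}(d/2)^{d/2}$.

Let $I(\tau)=\frac12[(1+\tau)\ln(1+\tau)+(1-\tau)\ln(1-\tau)]$. For $|a|\le d$, comparison with an integral gives
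\[
\sum_i\ln(|a+d-4i|+1)=\frac14\int_{-d}^d\ln|a-y|\,dy+O(\ln d)
=\frac d2\bigl(\ln d-1+I(a/d)\bigr)+O(\ln d).
\]
By the product rule and $d!\ge(d/e)^d$,
\begin{equation}\label{profile}
\max_{|t-a|\le1}|G''(t)|/d!\le d^{O(1)}(e/2)^{d/2}e^{dI(a/d)/2}.
\end{equation}
For $x\in[-1,1]^d$ and uniform $s$, we have $\EE e^{\theta s\cdot x}\le\cosh^d\theta$. Chernoff's bound gives $\Pr(dI(s\cdot x/d)\ge b)\le2e^{-b}$. Since $I\le\ln2$, it follows that
\begin{equation}\label{chernoff}
\EE_s\,e^{dI(s\cdot x/d)}\le1+2d\ln2 .
\end{equation}

Let $0<h\le1$. In each term of \eqref{polarization}, replace $G$ by its linear interpolant on a grid of mesh $h$, with independent uniform shifts. On the cube, the result is a shallow network $f$ with $O(2^dd/h)$ neurons. The expected interpolant is
\[
\int_0^1\bigl[(1-\theta)G(t-\theta h)+\theta G(t+(1-\theta)h)\bigr]\,d\theta,
\]
which is again monic of degree $d$. Thus $\EE f(x)=p_d(x)$ by \eqref{polarization}.

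The interpolation error at $a$ is at most $h^2\max_{|t-a|\le1}|G''(t)|$. By \eqref{profile} and \eqref{chernoff}, the squared ranges of the independent terms of $f(x)$ sum to at most $d^{O(1)}h^4(e/4)^d$. Choose
\[
h=\Lambda^{-C}\delta^{1/2}(4/e)^{d/4}\le1
\]
with $C$ large. Hoeffding's inequality gives $\Pr(|f(x)-p_d(x)|>\delta/2)\le2\exp(-\Lambda^{C})$.

For every choice of shifts, $f-p_d$ is $e^{O(d)}$-Lipschitz on the cube. A union bound over a grid of $e^{O(d\Lambda)}$ points therefore gives shifts for which $|f-p_d|<\delta$ everywhere on the cube. The width is $\Lambda^{O(1)}(4e)^{d/4}\delta^{-1/2}$. \qed

\section{Proof of Theorem \ref{many}}\label{appmany}

Fix $L\ge2$ and an odd integer $K\ge3$. Implied constants in this appendix depend only on $K$ and $L$. For $0<h<1$, put
\[
\Gamma=d+\ln(1/h),\qquad\Omega=h^{-(2L+4)/K}.
\]
We write $O^*(a)$ for a quantity of magnitude at most $\Gamma^{O(1)}a$. For functions, the bound is uniform over $x\in[-1,1]^d$.

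A \emph{feature of layer $l$} is a real affine function of the outputs of hidden layer $l$, where layer $0$ is the input. A \emph{short sum at layer $l$} is a function $\sum_ac_ae^{iy_a}$ with $O^*(1)$ terms, complex coefficients $c_a=O^*(1)$, and features $y_a=O^*(1)$ of layer $l$. Short sums at a given layer are closed under real parts, sums of $O^*(1)$ terms, and products of $O(1)$ factors.

\subsection{Gaining a Factor $h^2$ in Each Layer}

\begin{lemma}\label{fourier}
Let $\varphi$ be holomorphic and bounded by $M$ in the complex $a$-neighborhood of $[-1,1]$, where $a\le1$ and $M,1/a=O^*(1)$. If $y$ is a feature with values in $[-1,1]$, then $\varphi(y)$ is within $h^{2L}$ of a short sum at the same layer.
\end{lemma}
\begin{proof}
Convolve the indicator of $[-1-a/4,1+a/4]$ with $J$ uniform densities on $[-a/(4J),a/(4J)]$, and multiply $\varphi$ by this cutoff. The product agrees with $\varphi$ on $[-1,1]$. By Cauchy's estimate and the product rule, its $J$-th derivative is at most $M(6J/a)^J$.

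Extend the product with period $4$. Its Fourier coefficient at frequency $\omega$ is at most $M\min\{1,(6J/(a|\omega|))^J\}$. Dropping the frequencies above $12J/a$ costs $O(MJ2^{-J}/a)$, which is at most $h^{2L}$ for some $J=O(\Gamma)$.
\end{proof}

\begin{lemma}\label{refine}
Let $F$ be a real function within $O^*(h^{2L})$ of a short sum at layer $0$. For each $0\le l\le L$, there are $l$ hidden layers of width $O^*(1/h)$, a feature $Y$ of layer $l$, and a real short sum $U$ at layer $l$ such that
\[
F=Y+h^{2l}U+O^*(h^{2L}).
\]
\end{lemma}
\begin{proof}
The case $l=0$ holds with $Y=0$. To add a layer, carry $Y$ forward and treat each term $e^{iy}$ of $U$ as follows. Let $s$ be the fractional part of $y/h$. The linear interpolant of $e^{iy}$ on the grid $h\mathbb Z$ equals
\begin{equation}\label{interpolant}
e^{iy}\bigl[(1-s)e^{-ihs}+se^{ih(1-s)}\bigr]
=e^{iy}\bigl[1-h^2s(1-s)A(s)\bigr]+O(h^{2L}),
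\end{equation}
where $A$ is a polynomial with degree and coefficients $O(1)$. Indeed, the term of order one in $h$ vanishes, and each later term is divisible by $s(1-s)$. The real and imaginary parts of the interpolant are features of the new layer, at a cost of $O^*(1/h)$ neurons.

Although $s$ is discontinuous, the correction can be written using continuous features. Let $\tau=\operatorname{dist}(y/h,2\mathbb Z)$. For $j\in\{0,1\}$, let $v_j=\min\{s,1-s\}$ when $\lfloor y/h\rfloor\equiv j\pmod2$, and let $v_j=0$ otherwise. Then
\[
s(1-s)A(s)=v_0(1-v_0)A(\tau)+v_1(1-v_1)A(1-\tau).
\]
The functions $y,\tau,v_0,v_1$ are continuous and piecewise linear in $y$ with $O^*(1/h)$ pieces, so the new layer can compute them too. By Lemma \ref{fourier} with $\varphi(y)=y$, each of $\tau,v_0,v_1$ is within $h^{2L}$ of a short sum. Hence $e^{iy}s(1-s)A(s)$ is within $O^*(h^{2L})$ of a short sum at the new layer.

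Solve \eqref{interpolant} for the leading term $e^{iy}$, sum over the terms of $U$, and take real parts.
\end{proof}

\subsection{From the Product to Sums}

We recover the product by averaging over an auxiliary parameter, in the spirit of Ben-Or's interpolation formula for symmetric polynomials (see \cite{nisan}). Using Blaschke factors avoids the singularity of $\ln x$ and handles all signs at once.

\begin{lemma}\label{blaschke}
The function $p_d$ is within $O(h^{2L})$ of a linear combination, with $O^*(1)$ terms and coefficients $O(1)$, of functions $\cos S$. Each $S$ is real, satisfies $|S|\le2\pi d$, and is within $O^*(h^{2L})$ of a short sum at layer $0$.
\end{lemma}
\begin{proof}
Put $\beta=1-1/(2d)$, so that $\beta^d\ge1/2$, and let
\[
B_x(\zeta)=\prod_{j=1}^d\frac{\beta x_j+\zeta}{1+\beta x_j\zeta}.
\]
Then $B_x(0)=\beta^dp_d(x)$. On the disc $|\zeta|\le1+1/(4d)$, the function $B_x$ is holomorphic and bounded by $(12d)^d$. By Cauchy's estimate, its average over the $M$-th roots of unity differs from $B_x(0)$ by at most
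\[
\frac{(12d)^d}{(1+1/(4d))^M-1}.
\]
This is at most $h^{2L}$ for some $M=O^*(1)$.

For $\zeta=e^{i\theta}$ with $|\theta|\le\pi$, we have $B_x(\zeta)=e^{iS(x)}$, where
\[
S(x)=\sum_{j=1}^d\varphi(x_j),\qquad
\varphi(t)=\theta+i\bigl[\operatorname{Log}(1+\beta t\zeta)-\operatorname{Log}(1+\beta t\bar\zeta)\bigr].
\]
On $[-1,1]$, the function $\varphi$ is real and $|\varphi|\le2\pi$. It satisfies the hypothesis of Lemma \ref{fourier} with $a=1/(4d)$. Take the real part of the average and divide by $\beta^d$.
\end{proof}

\subsection{The Last Layer}

\begin{lemma}\label{last}
Let $S$ be as in Lemma \ref{blaschke}, and let $|s|\le2\pi d$. A network with $L$ hidden layers and width $O^*(\Omega^2/h)$ approximates $(S-s)_+^K$ with error $O^*(\Omega^2h^{2L})$.
\end{lemma}
\begin{proof}
Put $u=S-s$. Both $u$ and $u^K$ are within $O^*(h^{2L})$ of short sums at layer $0$. Apply Lemma \ref{refine} to both, with $l=L-1\ge1$. We obtain features $Y,\hat u$ and a real short sum $U$, all at layer $L-1$, such that
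\[
u^K=Y+h^{2L-2}U+O^*(h^{2L}),\qquad u=\hat u+O^*(h^2).
\]
Define
\[
b=h^{2L-2-1/K},\qquad a=b^{1/K}\ge h^{2L/K},\qquad
R=\frac{Y-u^K}{b}=-h^{1/K}U+O^*(h^2).
\]
Then $Y/b=(u/a)^K+R$ and $R^{2K}=O^*(h^2)$.

Fix a $C^\infty$ function $\tilde\sigma$ with $\tilde\sigma(t)=t_+$ for $|t|\ge1$. All its derivatives of positive order are bounded on $\RR$. Taylor's formula at $(u/a)^K$ gives
\begin{equation}\label{key}
u_+^K=b\,\tilde\sigma(Y/b)+b\sum_{m=0}^{2K-1}\psi_m(u/a)R^m+O^*(bh^2),
\end{equation}
where
\[
\psi_0(y)=y_+^K-\tilde\sigma(y^K),\qquad
\psi_m(y)=-\tilde\sigma^{(m)}(y^K)/m!\quad(m\ge1).
\]
Because $K$ is odd, every $\psi_m$ is constant on $(-\infty,-1]$ and on $[1,\infty)$. Thus it is a $C^{K-1}$ function whose derivatives of orders $0,\dots,K-1$ are $O(1)$ on all of $\RR$.

For the first term of \eqref{key}, interpolate $\tilde\sigma$ on $[-1,1]$ with mesh at most $h$, and keep it unchanged outside. The error is $O(h^2)$ on all of $\RR$. So $O(1/h)$ neurons in layer $L$ approximate this term within $O(bh^2)$, however large $Y/b$ is.

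In the sum in \eqref{key}, replace $u$ by $\hat u$ and $R$ by $-h^{1/K}U$. Since $1/a\le\Omega$, the sum changes by $O^*(\Omega h^2)$. Let $[-T,T]$ contain the range of $\hat u$, with $1\le T=O^*(1)$. Multiply $t\mapsto\psi_m(t/a)$ by a smooth cutoff that equals one on $[-T,T]$, and extend it with period $4T$. Jackson's theorem gives a trigonometric polynomial with frequencies at most $\Omega$ and error
\[
O\bigl((a\Omega)^{-(K-1)}\bigr)=O\bigl(h^{4(K-1)/K}\bigr)=O(h^2).
\]
It has $O^*(\Omega)$ terms, with coefficients $O(1)$.

Each $U^m$ is a short sum. Multiplying out, we find that the sum in \eqref{key} is within $O^*(\Omega h^2)$ of $\operatorname{Re}\sum_jc_je^{iy_j}$. Here there are $O^*(\Omega)$ terms, $c_j=O^*(1)$, and the $y_j=O^*(\Omega)$ are features of layer $L-1$. In layer $L$, interpolate each $e^{iy_j}$ with mesh $h$. This uses $O^*(\Omega^2/h)$ neurons and adds error $O^*(\Omega h^2)$ to the sum.

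The total error in \eqref{key} is $O^*(b\Omega h^2)=O^*(\Omega^2h^{2L})$.
\end{proof}

\subsection{Assembling the Network}

Let $\mathcal B$ be the centered cardinal B-spline of degree $K$, whose Fourier transform is $\hat{\mathcal B}(\xi)=(\sin(\xi/2)/(\xi/2))^{K+1}$. With $H=h^{2L/K}$, set
\[
g(t)=\hat{\mathcal B}(H)^{-1}\sum_{j\in\mathbb Z}\cos(jH)\,\mathcal B(t/H-j).
\]
By Poisson summation,
\[
|g(t)-\cos t|\le\hat{\mathcal B}(H)^{-1}\sum_{m\ne0}|\hat{\mathcal B}(H+2\pi m)|=O(H^{K+1})=O(h^{2L}).
\]
Differentiating a B-spline series lowers its degree and takes difference quotients of its coefficients. So the derivatives of $g$ up to order $K$ are $O(1)$. Since $g$ is a $C^{K-1}$ spline with knots in $H\mathbb Z$, on $[-2\pi d,2\pi d]$ we have
\[
g(t)=g_0(t)+\sum_jc_j(t-s_j)_+^K .
\]
Here $g_0$ is a polynomial of degree at most $K$ with coefficients $O^*(1)$. There are $O(d/H)=O^*(\Omega)$ knots $s_j$ in the interval, and $c_j=O(1)$.

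For each $S$ in Lemma \ref{blaschke}, approximate $g_0(S)$ by Lemma \ref{refine} with $l=L$, and approximate each $(S-s_j)_+^K$ by Lemma \ref{last}. Place all these networks in parallel. The result has $L$ hidden layers and width $O^*(\Omega^3/h)$, and it approximates $p_d$ with error $O^*(\Omega^3h^{2L})$.

Finally, $\Gamma^{O(1)}\le Cd^C\Omega$ for some $C=C(K,L)\ge1$. With $\eta'=4(2L+4)/K$, the width is at most $Cd^Ch^{-1-\eta'}$ and the error is at most $Cd^Ch^{2L-\eta'}$. Take $K$ so large that $\eta'<1$ and
\[
\frac{1+\eta'}{2L-\eta'}\le\frac1{2L}+\eta ,
\]
and choose $h$ so that the error bound equals $\delta/2$. The width is then at most $C'd^{C'}\delta^{-1/(2L)-\eta}$, where $C'$ depends only on $L$ and $\eta$. \qed

\end{document}
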